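# Stateless Incrementality Bidding under Ad Fatigue: The User's State Is Worth a Factor of $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Incrementality bidding is modeled as a Markov Decision Process (MDP) because the effect of an ad depends on when the user last saw one. This paper asks how much an advertiser loses if she cannot observe that state and must fix all her bids in advance. We determine the worst-case loss exactly, assuming that a more recent impression never makes the next ad more effective. For every state-dependent policy, some stateless schedule obtains a $1/e$ fraction of its incremental conversions with a $1-1/e$ fraction of its spend. The fraction $1/e$ cannot be improved even with unlimited spend. For utility, the exact fraction is $1-(1-e^{-\rho})/\rho$, where $\rho$ is the profit margin of the optimal policy. When incrementality depends on the last $k$ impressions, the loss in conversions is a factor between $k$ and $k+O(\log k)$. Finally, we give an efficient stateless learner that attains the utility guarantee from mixed and delayed conversions, up to an additive $\widetilde O(H^2\sqrt T)$ over $T$ episodes of $H$ rounds.

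## 1 Introduction

An impression is worth the additional conversions that it causes. This quantity is called its *incrementality* (Lewis and Wong, 2018), and it depends on what the user has already seen. Badanidiyuru, Feng, Li and Xu (2022) capture the dependence with an episodic MDP whose state is the time since the user's last impression. They learn its optimal policy with regret $\widetilde O(H^2\sqrt T)$.

To run that policy, the advertiser must look up the user's last impression before every auction. The lookup is unavailable when identifiers are withheld from bid requests, or when auction outcomes are reported late. The advertiser can then only choose a *schedule*, with one bid for each round. She cannot infer the state from her own bids, because whether a bid wins is random. This raises a basic question about the model: *how much is the state worth?*

A schedule has two handicaps. It may pay for an ad immediately after another one was shown. It may also keep waiting for a valuable late round after an early win has already spoiled that round. These losses can recur at many time scales, so one might expect them to grow with the horizon. We show that they compound only up to a limit, and we compute the limit.

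**Our Results and Contributions.** We add one assumption to the model of Badanidiyuru et al.: incrementality is nondecreasing in the time since the last impression. We call this *fatigue*. Without it, no constant guarantee is possible.

1. *The exact value of the state.* With a fraction $s\le 1-1/e$ of any policy's spend, a schedule obtains a fraction $(1-s)\ln\frac1{1-s}$ of its conversions. This curve is optimal at every point, and further spend does not raise it above $1/e$. We also determine the exact utility ratio at every profit margin (Theorems 1 and 2).
2. *The role of the Markov assumption.* If incrementality depends on the last $k$ impressions, the factor $e$ is replaced by a factor between $k$ and $k+O(\log k)$ (Theorem 3).
3. *Learning.* The utility guarantee can be attained in polynomial time without knowing the incrementality, the competing bid distributions or the margin (Theorem 4).

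The guarantees come from a procedure we call *Countdown Replay* (CDR). It runs the policy on a simulated user and submits only the bids placed shortly before a simulated win. The hard instances come from a recursion that widens the gap at every level until it approaches the guarantee of CDR.

**Related Work.** Our model and learning setup are those of Badanidiyuru et al. (2022). Cheng, Zhao and Xu (2025) study a contextual variant. Heymann, Gilotte and Chan-Renous (2023) study a continuous-time model with fatigue and compare the optimal policy with bid shading, and Heymann and Sakhi (2026) give learning algorithms for that model. All of these policies, including the shading ones, observe the state. Gao and Qiao (2025) measure by simulation the loss from frequency capping with anonymized users. We know of no earlier worst-case bound on the value of the state in the incrementality model.

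Our ratio is an *adaptivity gap*. The closest results concern stochastic probing of monotone submodular functions. There the gap is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh, 2016) and exactly $2$ under prefix-closed constraints (Bradac, Singla and Zuzic, 2019). These theorems do not apply here: total incrementality is neither monotone nor submodular in the set of wins, and payments are subtracted from it. Replaying a policy on a simulated sample is an idea of Gupta, Nagarajan and Singla (2016). In our problem plain replay can lose an unbounded factor (Remark 2).

Our trimming rule is inspired by the odds theorem of Bruss (2000). The Poisson probability in the proof of Theorem 3 also appears in bounds for its multiplicative version (Matsui and Ano, 2014). The hard instance in Theorem 3 adapts a tree construction of Bradac et al. Recharging bandits (Kleinberg and Immorlica, 2018) have similar rewards, but there the learner's own actions determine the state, so our question does not arise.

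## 2 The Problem of Stateless Incrementality Bidding

**Auctions and incrementality.** An episode consists of $H$ auctions for one user. The bid space $\mathcal B\subseteq[0,1]$ is finite and contains $0$, which means abstaining. The highest other bids (HOBs) are independent across rounds. A bid $b>0$ wins round $h$ with probability $F_h(b)$, where $F_h$ is the distribution function of the HOB, and we set $F_h(0)=0$. A winning bid pays $p_h(b)\ge0$ in expectation, and a losing bid pays nothing. The payment rule is otherwise arbitrary until Section 5.

The *state* in round $h$ is $\ell=h-i$, where $i$ is the last round won, with $i=0$ if there is none. A win in this state causes $\beta_h(\ell)\in[0,1]$ conversions in expectation, each of value $v\in(0,1]$.

**Assumption 1 (Fatigue).** For every $h$, the function $\ell\mapsto\beta_h(\ell)$ is nondecreasing.

We require neither concavity in $\ell$ nor any relation between different rounds.

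**Definition 1 (Policies and schedules).** A *policy* $\pi$ bids $\pi_h(\ell)$ in round $h$ and state $\ell$. A *schedule* $\sigma\in\mathcal B^H$ bids $\sigma_h$ in every state. A *randomized schedule* is drawn before the episode, independently of the HOBs.

**The optimization problem.** For a policy or schedule with bids $b_h$ and states $\ell_h$, the expected conversions, spend and utility are
$$C=\mathbb E\sum_h F_h(b_h)\beta_h(\ell_h),\qquad S=\mathbb E\sum_h F_h(b_h)p_h(b_h),\qquad R=vC-S.$$
Let $\mathrm{OPT}=\max_\pi R(\pi)$, and let $\mathrm{OL}=\max_\sigma R(\sigma)$ be the open-loop optimum. We assume $\mathrm{OPT}>0$ and fix an optimal policy $\pi^*$. Its *margin* is
$$\rho=\frac{\mathrm{OPT}}{vC(\pi^*)}\in(0,1].$$

**Remark 1 (Fatigue is needed).** Take two second-price rounds, $v=1$ and $0<q\le\gamma<1$. Round 1 is free with probability $q$, and round 2 costs $\gamma$ with probability $1/2$. Otherwise these rounds cannot be won. Let $\beta_1(1)=\beta_2(2)=0$ and $\beta_2(1)=1$. Then $\mathrm{OPT}=q(1-\gamma)/2$, with margin $1-\gamma$. A schedule that can win round 2 earns at most $(q-\gamma)/2$, so $\mathrm{OL}=0$.

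## 3 The Optimal Guarantee for Stateless Bidding

### 3.1 Removing the State via Countdown Replay

Define the *hazard* of bid $b$ in round $h$ as $-\ln(1-F_h(b))\in[0,\infty]$. A user can be simulated with an exponential clock that runs down by the hazard of each bid. The simulated user sees an ad when the clock expires. CDR submits a bid to the real auction only when the clock is close to expiring.

**Algorithm 1: Countdown Replay (CDR)**

1. **Input:** a policy $\pi$ and a window $w>0$. Set $i=0$ and draw $Z\sim\mathrm{Exp}(1)$.
2. **For** $h=1,\dots,H$:
   - Let $b=\pi_h(h-i)$ and $x=-\ln(1-F_h(b))$.
   - Set $\sigma_h=b$ if $Z\le w$, and $\sigma_h=0$ otherwise.
   - If $Z\le x$, set $i=h$ and draw a fresh $Z\sim\mathrm{Exp}(1)$. Otherwise replace $Z$ by $Z-x$.
3. **Output:** the schedule $\sigma$.

The procedure never reads $\beta$, so its output satisfies the following bound for all incrementality functions at once. Write
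$$\psi(\rho)=1-\frac{1-e^{-\rho}}{\rho}.$$
This function is increasing, with $\psi(\rho)\sim\rho/2$ as $\rho\to0$ and $\psi(1)=1/e$.

**Theorem 1 (Guarantee of CDR).** *Under Assumption 1, for every policy $\pi$ and every $w>0$, the output of CDR satisfies*
$$C(\sigma)\ge we^{-w}\,C(\pi),\qquad S(\sigma)=(1-e^{-w})\,S(\pi).$$
*In particular, $\mathrm{OL}\ge\psi(\rho)\,\mathrm{OPT}$.*

For utility, randomization is unnecessary.

**Proposition 1.** *Under Assumption 1, given the model and a policy $\pi$, one can compute in $O(H^3)$ arithmetic operations a deterministic schedule $\sigma$ such that*
$$R(\sigma)\ge we^{-w}\,vC(\pi)-(1-e^{-w})\,S(\pi)\qquad\text{for all }w>0.$$

**Remark 2 (The window is needed).** Suppose each round can be won with probability $q$, only the first win counts, and a first win in round $h$ has incrementality proportional to $(1-q)^{-h}$. In these units, the policy that bids until it wins obtains $Hq/(1-q)$. Replaying all its simulated bids obtains only $\sum_h q(1-q)^{2(h-1)}(1-q)^{-h}\le 1/(1-q)$.

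### 3.2 Matching Hard Instances

**Theorem 2 (Tightness).** *For every $\rho\in(0,1]$ and $\varepsilon>0$, there is a second-price instance satisfying Assumption 1 in which every optimal policy has margin $\rho$ and*
$$\mathrm{OL}\le(\psi(\rho)+\varepsilon)\,\mathrm{OPT}.$$
*The instance has $v=1$, two-point HOB distributions, and winning probabilities at most $1/2$.*

The construction uses the rounds of Remark 2 as *anchors* and places small copies of an existing instance between them. A policy can wait for its first anchor win and then start bidding on the copies immediately. A schedule must choose its switching time in advance. We tune the sizes so that the anchors help the policy but give almost nothing to a schedule, and then recurse.

Together, the two theorems give the whole tradeoff between spend and conversions.

**Corollary 1.** *For $s>0$, let $\varphi(s)$ be the largest constant such that, under Assumption 1, every policy $\pi$ admits a randomized schedule with $S(\sigma)\le sS(\pi)$ and $C(\sigma)\ge\varphi(s)C(\pi)$. Then*
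$$\varphi(s)=\begin{cases}(1-s)\ln\frac1{1-s}, & s\le 1-1/e,\\[2pt] 1/e, & s\ge 1-1/e.\end{cases}$$

The proofs for this section are in Appendices A and B.

## 4 Incrementality with Longer Memory

We next relax the Markov assumption. Let the incrementality $\beta_h(A)$ and the policy's bid depend on the set $A\subseteq[h-1]$ of earlier wins. Fatigue now means that $\beta_h(A)\ge\beta_h(A')$ whenever $A\subseteq A'$. The instance has *memory $k$* if $\beta_h(A)$ depends only on the $k$ largest elements of $A$, or on all of $A$ when $|A|<k$. Memory one is the model of Section 2.

Let $\Gamma_k$ be the least constant with the following property. In every instance with fatigue and memory $k$, every policy $\pi$ admits a randomized schedule with $S(\sigma)\le S(\pi)$ and $C(\sigma)\ge C(\pi)/\Gamma_k$.

**Theorem 3.** *We have $\Gamma_1=e$. For all $k\ge2$,*
$$k\le\Gamma_k\le\min\{ek,\ k+O(\log k)\}.$$

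Fatigue alone therefore does not give a constant factor. The value of observing the user is asymptotically equal to the length of the user's memory. The proof is in Appendix C.

## 5 The Full Learning Algorithm and its Regret Analysis

**Learner's Observations.** We use the second-price learning model of Badanidiyuru et al. (2022), with $T\ge2$ episodes. A win in round $h$ and state $\ell$ adds $\beta_h(\ell)\lambda_he^{-\lambda_h(\tau-h)}$ to the intensity of a Poisson conversion process at all times $\tau\ge h$. The parameters $\beta,\lambda,F$ are unknown. As in that paper, we assume that:

- $\lambda_h\ge c_\lambda>0$;
- $F_h(b)\le1-c_0$ for all $b\in\mathcal B$, where $c_0>0$;
- given the wins, each interval $[h,h+1)$ has at most $C_T$ conversions in expectation.

Our learner commits to a schedule before each episode. Only after the episode does she see its HOBs, wins and conversion times. She is not told which ad caused a conversion.

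**Estimation.** We play each schedule in two episodes. If exactly one of them wins round $h$, it is equally likely to be either one, so that round is a randomized experiment. We turn these experiments into estimates using the moment identity of Badanidiyuru et al.

Let $z_0=e^{-c_\lambda/2}$. On the cone $\mathcal K=\{(\mu,\eta):0\le\eta\le z_0\mu\}$, define $f(\mu,\eta)=\mu^2/(\mu-\eta)$, with $f(0,0)=0$. Put $L=\ln(2HT)$ and $\varepsilon_n=KL/\sqrt n$, where $K$ is a sufficiently large constant depending on $c_\lambda$ and $C_T$.

**Algorithm 2: Stateless Online Bidding.** For each successive pair of episodes:

1. For each $(h,\ell)$ with $n\ge1$ samples, project their mean onto $\mathcal K$ and apply $f$ to obtain $\hat\beta_h(\ell)$. Set $\beta^+_h(\ell)=\min\{1,\hat\beta_h(\ell)+\varepsilon_n\}$. With no samples, set $\beta_h^+(\ell)=1$.
2. Set $\bar\beta_h(\ell)=\min_{\ell'\ge\ell}\beta^+_h(\ell')$. Let $\hat F$ be the empirical HOB distributions, chosen arbitrarily for the first pair.
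3. In the model $(\bar\beta,\hat F)$, for each $w\in\{1/T,2/T,\dots,1\}$, maximize $we^{-w}vC-(1-e^{-w})S$ over policies by dynamic programming and apply Proposition 1. Keep the schedule with the highest utility in this model.
4. Play this schedule in both episodes. Let $\zeta_h,\zeta_h'$ be their win indicators.
5. Let $\ell_h$ be the first episode's state, and let $N_h,\bar N_h$ count its conversions in $[h,h+\frac12)$ and $[h+\frac12,h+1)$. Whenever $\zeta_h\ne\zeta'_h$, record the sample $2(\zeta_h-\zeta_h')(N_h,\bar N_h)$ for $(h,\ell_h)$.

If $T$ is odd, the learner abstains in the last episode.

**Theorem 4.** *Under Assumption 1, Algorithm 2 runs in time $\mathrm{poly}(H,|\mathcal B|,T)$, and its expected total utility is at least*
$$\psi(\rho)\,T\cdot\mathrm{OPT}-O\big(H^2\sqrt T\log(2HT)\big).$$
*The hidden constant depends only on $c_\lambda$, $c_0$ and $C_T$.*

By Theorem 2, no stateless learner can guarantee a larger coefficient than $\psi(\rho)$, even if she knows the model. The proof of Theorem 4 is in Appendix D.

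## 6 Discussions and Future Work

Under fatigue, the state is worth at most a factor $e$ in conversions at equal spend. In utility it can be worth about $2/\rho$, so thin margins leave the most room for loss. Both comparisons hold the competing bids fixed.

Our constants are exact over all horizons, and the instances that approach them are very long and nonstationary. We have not determined the exact ratio for a fixed $H$, or when $\beta_h(\ell)$ does not depend on $h$. The exact value of $\Gamma_k$ for $k\ge2$ is also open. Finally, our learner links a user's events after the episode ends. It would be interesting to obtain Theorem 4 from aggregate reports alone.

---

# Appendix

## A Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Write $i_h,Z_h,b_h,x_h$ for the values of $i,Z,b,x$ used in round $h$, before the update. Let $\mathcal G_h$ be the record of simulated wins and losses before round $h$. It determines $i_h$, $b_h$ and $x_h$.

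Conditionally on $\mathcal G_h$, we have $Z_h\sim\mathrm{Exp}(1)$. This follows by induction: after a win the clock is fresh, and after a loss it is exponential by memorylessness. The simulated user therefore wins with conditional probability $1-e^{-x_h}=F_h(b_h)$, so the simulation has the law of $\pi$.

*Spend.* Given $\mathcal G_h$, the bid $b_h$ is submitted with probability $1-e^{-w}$. Summing over $h$ gives $S(\sigma)=(1-e^{-w})S(\pi)$.

*Conversions.* Condition on the entire simulation, and suppose $Z_h\le w$. The clock is nonincreasing during rounds $i_h+1,\dots,h$. Among these rounds, the submitted bids therefore occupy an interval $u,\dots,h$, and
$$\sum_{g=u}^{h-1}x_g=Z_u-Z_h\le w-Z_h.$$
Hence the real auctions strictly between $i_h$ and $h$ are all lost with probability at least $e^{Z_h-w}$. On that event, the real state in round $h$ is at least $h-i_h$. By fatigue and the independence of the HOBs,
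$$C(\sigma)\ge\sum_h\mathbb E\Big[\mathbb I\{Z_h\le w\}\,e^{Z_h-w}\,F_h(b_h)\,\beta_h(h-i_h)\Big].\tag{1}$$
The last two factors are determined by $\mathcal G_h$, and
$$\mathbb E\big[\mathbb I\{Z_h\le w\}e^{Z_h-w}\mid\mathcal G_h\big]=\int_0^we^{z-w}e^{-z}\,dz=we^{-w}.$$
So the right side of (1) equals $we^{-w}C(\pi)$.

*Utility.* We have $vC(\pi^*)=\mathrm{OPT}/\rho$ and $S(\pi^*)=(1-\rho)\mathrm{OPT}/\rho$. Taking $\pi=\pi^*$ and $w=\rho$ gives
$$R(\sigma)\ge\frac{\rho e^{-\rho}-(1-\rho)(1-e^{-\rho})}{\rho}\,\mathrm{OPT}=\psi(\rho)\,\mathrm{OPT}.$$
Some deterministic schedule in the support does at least as well. ∎

**Proof of Proposition 1.** For $0\le i<j\le H$ and $i<u\le j+1$, the *block* $(i,u,j)$ abstains in rounds $i+1,\dots,u-1$ and bids $b_h=\pi_h(h-i)$ in rounds $u,\dots,j$. Give it the score
$$\sum_{h=u}^jF_h(b_h)\Big[v\beta_h(h-i)\prod_{g=u}^{h-1}(1-F_g(b_g))-p_h(b_h)\Big].$$
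The score charges every payment but credits only the first win in the block. By fatigue, any concatenation of blocks has utility at least its total score.

Cut the output of CDR after each simulated win. This expresses it as a concatenation of blocks. The argument for (1) counts only first wins in these blocks, so the expected total score is at least $we^{-w}vC(\pi)-(1-e^{-w})S(\pi)$. The concatenation of highest score thus satisfies the claim for every $w$.

All scores can be computed with running sums and products in $O(H^3)$ operations. The best concatenation is then a longest path in an acyclic graph on $\{0,\dots,H\}$. ∎

## B Proofs of Theorem 2 and Corollary 1

Fix $v=1$, $\gamma=1-\rho$ and $q\in(0,1/2]$. Define
$$c_*=\max_{w\ge0}\big[we^{-w}-\gamma(1-e^{-w})\big]=\rho\,\psi(\rho).$$
The maximum is attained at $w=\rho$, since the derivative is $e^{-w}(\rho-w)$.

In a *threshold instance*, each round $h$ has a size $a_h>0$ and a cutoff $d_h\in\{0,\dots,h-1\}$. With probability $q$, the round is available at price $\gamma a_h$. Otherwise it cannot be won. The only choices are to bid and to abstain.

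A win is *useful* if the previous winning round is at most $d_h$. A useful win has incrementality $a_h$, and any other win has incrementality $0$. This satisfies fatigue. We allow arbitrary sizes for now and rescale at the end. Write $V(I)=\max_\pi C(\pi)$ for an instance $I$.

**Lemma 1.** *In a threshold instance, $\mathrm{OPT}=\rho V$, and every optimal policy has margin $\rho$.*

*Proof.* Every policy has $S\ge\gamma C$, and so $R\le\rho C\le\rho V$.

An earlier last win never reduces the maximum future conversions, because a policy can act as if the last win were later. A useless win therefore never helps, and some maximizer of $C$ bids only when a win would be useful. This policy has $R=\rho V$. Hence both inequalities in $R\le\rho C\le\rho V$ are tight for every optimal policy. ∎

**Lemma 2 (Anchors).** *Consider $t$ rounds with sizes $a_j=(1-q)^{-j}$ and cutoffs $0$. Every schedule has utility at most $(c_*+q)a_t$.*

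*Proof.* Bidding in rounds $j_1<\dots<j_m$ earns
$$\sum_{r=1}^mq\,a_{j_r}\big[(1-q)^{r-1}-\gamma\big].$$
The negative terms form a suffix. After deleting them, we may assume that every bracket is nonnegative. Since $j_r\le t-(m-r)$, we have $a_{j_r}\le a_t(1-q)^{m-r}$. The utility is therefore at most
$$a_t\Big[mq(1-q)^{m-1}-\gamma\big(1-(1-q)^m\big)\Big].$$
Put $w=-m\ln(1-q)\ge mq$. The bracket is at most
$$\frac{we^{-w}}{1-q}-\gamma(1-e^{-w})\le c_*+\frac{q}{e(1-q)}\le c_*+q.\qquad∎$$

**Lemma 3 (Amplification).** *There is $\kappa>0$, depending only on $q$ and $\rho$, with the following property. If a threshold instance $I$ has $c:=\mathrm{OL}(I)/V(I)\ge c_*+2q$, then some threshold instance $I'$ has $\mathrm{OL}(I')/V(I')\le(1-\kappa)c$.*

*Proof.* Let $\theta=(c_*+q)/(c_*+2q)<1$, and choose an integer $n$ with $nq(1-\theta)\ge2$. Set $D_0=0$, and for $j\in[n]$ set $a_j=(1-q)^{-j}$ and $D_j=\theta a_j$. These numbers depend only on $q$ and $\rho$.

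*Construction.* The instance $I'$ consists, in order, of
$$\text{segment }1,\ \text{anchor }1,\ \text{segment }2,\ \text{anchor }2,\ \dots,\ \text{segment }n,\ \text{anchor }n.$$
Anchor $j$ is a single round of size $a_j$ and cutoff $0$. Segment $j$ consists of $N$ consecutive copies of $I$. Each copy is scaled, in both sizes and prices, to have $V=(D_j-D_{j-1})/N$.

A copy that starts after round $u$ has its cutoffs shifted by $u$. Whether a win in a copy is useful thus depends only on wins in that copy. Let $\delta$ be the largest size in any segment, and note that $\delta\to0$ as $N\to\infty$.

*A good policy.* Bid only on anchors until one is won. Then skip the remaining anchors and maximize conversions in each remaining copy. This gives
$$V(I')\ge\sum_{j=1}^nq(1-q)^{j-1}(a_j+D_n-D_j)=D_n-\theta+\frac{nq(1-\theta)}{1-q}\ge D_n+1.$$

*Every schedule is worse.* Fix a schedule. Let $\Lambda_j$ be $q$ times its number of bids in segments $1,\dots,j$, with $\Lambda_0=0$. Let $t\in\{0,\dots,n\}$ be the largest index with $\Lambda_t\le\delta^{-1/2}$. We split the utility into four terms.

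- **Term (i): segments up to $t$.** They have $\Lambda_t$ wins in expectation, so they earn at most $\delta\Lambda_t\le\sqrt\delta$.
- **Term (ii): anchors up to $t$.** Deleting all segment bids leaves the payments for these anchors unchanged and can only increase their conversions. By Lemma 2, they earn at most $(c_*+q)a_t=(c_*+2q)D_t\le cD_t$. The bound $cD_t$ also holds when $t=0$.
- **Term (iii): segments after $t$.** Each copy earns at most $c$ times its value of $V$. The total is at most $c(D_n-D_t)$.
- **Term (iv): anchors after $t$.** This term is absent if $t=n$. Otherwise, at most one anchor win is useful, and a useful one requires losing every bid in segments $1,\dots,t+1$. That has probability at most $e^{-\Lambda_{t+1}}$, so the term is at most $a_ne^{-1/\sqrt\delta}$.

For large $N$, it follows that
$$\mathrm{OL}(I')\le cD_n+\sqrt\delta+a_ne^{-1/\sqrt\delta}\le c\,(D_n+\tfrac12).$$
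The lemma holds with $\kappa=1/(2D_n+2)$. ∎

**Proof of Theorem 2.** Choose $q\le\min\{1/2,\varepsilon\rho/2\}$. Start from a one-round threshold instance, and apply Lemma 3 for as long as its hypothesis holds. Since $\kappa$ is fixed, after finitely many steps we have $\mathrm{OL}/V<c_*+2q$. By Lemma 1, $\mathrm{OL}/\mathrm{OPT}<\psi(\rho)+\varepsilon$.

Rescale so that all sizes are at most $1$. The resulting instance is realized by second-price auctions with $\mathcal B=\{0,1\}$, in which the HOB is $\gamma a_h$ with probability $q$ and $2$ otherwise. ∎

**Proof of Corollary 1.** For $s\le1-1/e$, put $\rho=-\ln(1-s)$. Theorem 1 with $w=\rho$ gives $\varphi(s)\ge\rho e^{-\rho}$. In the instance of Theorem 2, a randomized schedule with $S(\sigma)\le sS(\pi^*)$ satisfies
$$C(\sigma)=R(\sigma)+S(\sigma)\le\big[\rho\psi(\rho)+\rho\varepsilon+s(1-\rho)\big]C(\pi^*)=(\rho e^{-\rho}+\rho\varepsilon)\,C(\pi^*).$$
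Letting $\varepsilon\to0$ proves the first case.

For larger $s$, Theorem 1 with $w=1$ gives $\varphi(s)\ge1/e$. The instances with $\rho=1$, in which all payments are zero, give the reverse inequality. ∎

## C Proof of Theorem 3

**Upper bound.** Fix an integer $m\ge1$ and a window $w>0$, and let $P=k+m-1$. We construct a randomized schedule with
$$S(\sigma)\le S(\pi),\qquad C(\sigma)\ge\frac{\Pr[1\le\mathrm{Poisson}(w)\le m]}{P}\,C(\pi).\tag{2}$$

*Simulation.* Draw a unit-rate Poisson process on $(0,\infty)$, and set $X_0=0$. In round $h$, let $b_h$ be the bid of $\pi$ on the simulated history, and let $x_h$ be its hazard. Let $X_h$ be the smaller of $X_{h-1}+x_h$ and the first Poisson point after $X_{h-1}$. Record a simulated win if that point is reached. This simulation has the law of $\pi$. Put $I_h=[X_{h-1},X_h)$.

Independently draw a uniform residue $U$ modulo $P$, and call the $n$th Poisson point a *marker* if $n\equiv U\pmod P$. For $y\ge0$, let $Z(y)$ be the distance to the first marker after $y$. Let $r(y)\in[P]$ be that marker's rank among the points after $y$. Call $y$ *active* if $r(y)\le m$ and $Z(y)\le w$.

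Let $z_h\le x_h$ be the length of the active part of $I_h$. Independently for each $h$, submit $b_h$ with probability $(1-e^{-z_h})/F_h(b_h)$, interpreted as $0$ if $F_h(b_h)=0$. Given the simulation and $U$, the real wins are then independent, with probabilities $1-e^{-z_h}$.

*An averaging identity.* Let $\mathcal G_h$ contain the simulation before round $h$, but not $U$. Given $\mathcal G_h$ and $0\le u<x_h$, the point $y=X_{h-1}+u$ lies in $I_h$ with probability $e^{-u}$. Conditionally on this event, $r(y)$ is uniform on $[P]$, and the points after $y$ form an independent Poisson process. Integrating over $u$ gives, for any measurable $g\ge0$,
$$\mathbb E\Big[\int_{I_h}\mathbb I\{y\text{ active}\}\,g(Z(y))\,dy\ \Big|\ \mathcal G_h\Big]=\frac{F_h(b_h)}P\sum_{r=1}^m\int_0^wg(z)\frac{z^{r-1}e^{-z}}{(r-1)!}\,dz.\tag{3}$$
Taking $g=1$ gives $\mathbb E[z_h\mid\mathcal G_h]\le F_h(b_h)$. Since $1-e^{-z_h}\le z_h$, the spend bound in (2) follows.

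*Conversions.* Condition on the simulation and $U$, and suppose $z_h>0$. Let $i$ be the last round before $h$ with a simulated win at a marker, or $0$ if there is none. Let $Y(y)$ be the active length of $[X_i,y)$. All points of $[X_i,X_h)$ have the same next marker, so $Y(y)\le w-Z(y)$ for active $y\in I_h$. The probability that the first real win after $i$ occurs in round $h$ is therefore
$$e^{-Y(X_{h-1})}-e^{-Y(X_h)}=\int_{I_h}\mathbb I\{y\text{ active}\}e^{-Y(y)}dy\ge\int_{I_h}\mathbb I\{y\text{ active}\}e^{Z(y)-w}dy.$$

On this event, the real history $A'$ is contained in $[i]$. Let $A$ be the simulated history. We claim that $\beta_h(A')\ge\beta_h(A)$.

If $i=0$, then $A'$ is empty, and the claim is immediate. Otherwise, $r(y)\le m$ on $I_h$ means that at least $P-m=k-1$ simulated wins lie strictly between $i$ and $h$. Thus $A$ has at least $k$ elements in $[i,h)$. Memory $k$ and fatigue then give $\beta_h(A)=\beta_h(A\cup A')\le\beta_h(A')$.

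Now apply (3) with $g(z)=e^{z-w}$. Its right side becomes $F_h(b_h)P^{-1}\sum_{r=1}^me^{-w}w^r/r!$. Multiplying by $\beta_h(A)$, which is determined by $\mathcal G_h$, and summing expectations proves (2).

*Parameters.* Taking $m=w=1$ gives $\Gamma_k\le ek$. With Corollary 1, this shows $\Gamma_1=e$.

Next take $m=\lceil e\ln(2k+2)\rceil$ and $w=m/e$. A $\mathrm{Poisson}(w)$ variable is zero with probability $e^{-w}$. By the Chernoff bound, it is at least $m$ with probability at most $e^{-w}(ew/m)^m=e^{-w}$. Since $2e^{-w}\le1/(k+1)$, we obtain
$$\Gamma_k\le(k+m-1)(1+1/k)=k+O(\log k).$$

**Lower bound.** Let the rounds be the non-root nodes of a complete $N$-ary tree of depth $k$, listed level by level. Each round is free with probability $q$ and otherwise cannot be won. Set $\beta_h(A)=1$ if every element of $A$ is an ancestor of $h$, and $\beta_h(A)=0$ otherwise. Fatigue holds. The memory is $k$, because $\beta_h(A)=0$ whenever $|A|\ge k$.

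Consider the policy that bids on the children of the last node won, starting from the root. It obtains at least $k\big(1-k(1-q)^N\big)$ conversions in expectation.

Now fix a schedule. Let $J_s$ be its first win on a level greater than $s$, if one exists. If two wins have positive incrementality and the first win is on level $s$, then that first win is an ancestor of $J_s$. But $J_s$ is independent of the outcomes on level $s$, so its ancestor on that level is won with probability at most $q$.

Two or more wins thus count with probability at most $kq$, and at most $k$ wins ever count. Hence $C(\sigma)\le1+k^2q$. Letting $N\to\infty$ and then $q\to0$ gives $\Gamma_k\ge k$. ∎

## D Proof of Theorem 4

**Lemma 4.** *With probability at least $1-1/T$, every estimate based on $n\ge1$ samples satisfies $|\hat\beta_h(\ell)-\beta_h(\ell)|\le\varepsilon_n$.*

*Proof.* Fix $(h,\ell)$. Put $z=e^{-\lambda_h/2}$, $\mu=\beta_h(\ell)(1-z)$ and $\eta=z\mu$. Then $(\mu,\eta)\in\mathcal K$ and $f(\mu,\eta)=\beta_h(\ell)$.

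Condition on all earlier pairs, on the first episode's wins before round $h$ (with $\ell_h=\ell$), and on $\zeta_h\ne\zeta_h'$. The sign $\zeta_h-\zeta'_h$ is uniform. Given the sign, $N_h$ is Poisson with mean $y+\zeta_h\mu$, where $y$ is determined by the earlier wins. Thus $2(\zeta_h-\zeta_h')N_h$ has conditional mean $(y+\mu)-y=\mu$. Likewise, the second coordinate has conditional mean $\eta$.

Let $\xi$ be either coordinate minus its mean. The Poisson means are at most $C_T$, so $\mathbb E[\xi^2e^{|\xi|}]\le K_1$ for a constant $K_1$ depending only on $C_T$. Hence $\mathbb E e^{s\xi}\le e^{K_1s^2}$ for $|s|\le1$, under the same conditioning. It follows that
$$\exp\Big(s\sum\xi-K_1s^2\cdot\#\{\text{samples so far}\}\Big)$$
is a supermartingale over pairs.

Apply Lemma 7 with $s=\pm1/\sqrt n$. The probability that $n$ samples are collected and their mean errs by more than $(K_1+4L)/\sqrt n$ in this coordinate is at most $2e^{-4L}$. A union bound over both coordinates and all $h,\ell,n$ gives total probability at most $4H^2Te^{-4L}\le1/T$.

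Finally, projection onto $\mathcal K$ does not increase the distance to $(\mu,\eta)$. At a nonzero point of $\mathcal K$ with slope $z'\le z_0$, the gradient of $f$ is $(1-2z',1)/(1-z')^2$. So $f$ is $\sqrt2/(1-z_0)^2$-Lipschitz on $\mathcal K$, and the lemma holds for large enough $K$. ∎

The next lemma is a standard simulation bound.

**Lemma 5.** *Suppose $\sup_{h,b}|\hat F_h(b)-F_h(b)|\le\delta$. For any policy and any incrementality values in $[0,1]$, replacing $F$ by $\hat F$ changes each of $C$ and $S$ by at most $3H^2\delta$.*

*Proof.* In a second-price auction, $F_h(b)p_h(b)=bF_h(b)-\int_0^bF_h$. Along a fixed state sequence, each term of $C$ or $S$ therefore changes by at most $2\delta$. The two state sequences can be coupled to differ with probability at most $H\delta$, and both totals lie in $[0,H]$. The change is at most $2H\delta+H^2\delta$. ∎

**Proof of Theorem 4.** Index the pairs by $t$, and put $\delta_t=\sqrt{2L/t}$. Pair $t\ge2$ has at least $t$ earlier HOB samples for each round, and $\delta_1\ge1$. By Lemma 6 and a union bound, with probability at least $1-1/T$ the estimate $\hat F$ is within $\delta_t$ of $F$ in every pair.

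We work on this event and on the event of Lemma 4. Their failure, and a possible unpaired episode, cost $O(H)$ in expectation.

The table $\bar\beta$ satisfies fatigue by construction. It is also optimistic: for $\ell'\ge\ell$, we have $\beta^+_h(\ell')\ge\beta_h(\ell')\ge\beta_h(\ell)$. Thus $\beta\le\bar\beta\le\beta^+$.

Let $\sigma^t$ be the schedule of pair $t$, and let $\bar R_t$ denote utility in that pair's model $(\bar\beta,\hat F)$. Decompose
$$\psi(\rho)\mathrm{OPT}-R(\sigma^t)=\underbrace{\psi(\rho)\mathrm{OPT}-\bar R_t(\sigma^t)}_{\text{(i)}}+\underbrace{\bar R_t(\sigma^t)-R(\sigma^t)}_{\text{(ii)}}.$$

**Term (i).** Choose a grid point $w$ within $1/T$ of $\rho$. By Step 3 and Proposition 1, $\bar R_t(\sigma^t)$ is at least $we^{-w}vC(\pi^*)-(1-e^{-w})S(\pi^*)$, evaluated in $(\bar\beta,\hat F)$. Both coefficients are $1$-Lipschitz in $w\in[0,1]$. Optimism and Lemma 5 therefore bound this term by $6H^2\delta_t+2H/T$.

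**Term (ii).** Put $u(0)=1$ and $u(n)=2\varepsilon_n$ for $n\ge1$. Let $n^t_h(\ell)$ be the sample count before pair $t$, and let $\mathbb E_t$ condition on the earlier pairs. By Lemmas 4 and 5, this term is at most $6H^2\delta_t+B_t$, where
$$B_t=\mathbb E_t\sum_h\zeta_h\,u(n^t_h(\ell_h))\le\frac1{c_0}\,\mathbb E_t\sum_h\zeta_h(1-\zeta_h')\,u(n^t_h(\ell_h)).$$
The inequality holds because the second episode independently loses each round with probability at least $c_0$.

Whenever $\zeta_h(1-\zeta'_h)=1$, the count for $(h,\ell_h)$ increases. Let $n_h(\ell)$ be the final counts, which sum to at most $HT$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_tB_t\le\frac1{c_0}\,\mathbb E\sum_{h,\ell}\Big(1+4KL\sqrt{n_h(\ell)}\Big)\le\frac{H^2+4KL\sqrt{H^3T}}{c_0}.$$

Since $\sum_t\delta_t=O(\sqrt{LT})$, summing both terms over the two episodes of every pair proves the utility bound. Each pair requires $T$ dynamic programs and $T$ applications of Proposition 1, so the running time is polynomial. ∎

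## E Auxiliary Technical Lemmas

**Lemma 6 (DKW inequality; Massart, 1990).** *If $\hat F$ is the empirical distribution function of $n$ independent samples from $F$, then $\Pr[\sup_b|\hat F(b)-F(b)|>\delta]\le2e^{-2n\delta^2}$ for every $\delta>0$.*

**Lemma 7 (Ville's inequality).** *If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\sup_tM_t\ge x]\le1/x$ for every $x>0$.*
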